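# Uniform Self-Correction of BFGS Updating under Noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

The classical self-correcting property of BFGS updating controls a fraction of the steps, but it does not control the matrices, which can grow exponentially. It is shown here that noise removes this defect. If the gradients are anti-concentrated, then every moment of the inverse Hessian approximation is bounded, uniformly over all iterations and over all curvature pairs satisfying the two standard inequalities. No regularization, restart, or memory limit is used. The bound is quasi-polynomial in the problem parameters, and examples show that no polynomial bound is possible. Under Gaussian noise, the result covers the self-correcting BFGS algorithm of Curtis without modification. A mean-zero perturbation of the step removes the need for anti-concentration and bounds the Hessian approximations as well. This yields a full-memory BFGS method that uses one stochastic gradient per iteration and converges at the rates of the stochastic gradient method, with no assumption on its matrices.

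## 1. Introduction

Convergence guarantees for variable-metric methods rest on one of two kinds of control over the scaling matrices. The first is *spectral*: the eigenvalues stay in a fixed positive interval in every iteration. The second is *directional*: the matrices need only act well on the vectors to which they are applied, and only in a fraction of the iterations. BFGS updating provides the second kind (Powell, 1976; Byrd & Nocedal, 1989). For deterministic problems this suffices, since a line search makes the remaining iterations harmless.

In stochastic optimization the distinction is serious. Stepsizes are fixed in advance, so one large matrix can undo all earlier progress. Moreover, the true gradient is not among the vectors to which the matrices are applied. Spectral control is therefore wanted. However, as Xie et al. (2020) observe, the standard theory bounds the condition numbers of BFGS matrices only after the iterates are known to converge.

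Stochastic quasi-Newton methods have consequently imposed spectral control by design. The unregularized online BFGS method (oBFGS) of Schraudolph et al. (2007) has been regarded as liable to amplify noise catastrophically (Mokhtari & Ribeiro, 2015). RES (Mokhtari & Ribeiro, 2014) adds a multiple of the identity to every update. Other methods limit the memory (Mokhtari & Ribeiro, 2015; Byrd et al., 2016; Wang et al., 2017) or enforce eigenvalue bounds explicitly (Menickelly et al., 2023). Randomized BFGS methods need no such device, but their theory uses exact Hessian-vector products (Gower & Richtárik, 2017; Kovalev et al., 2020; Lin et al., 2022). Curtis (2016) proposed to leave the matrices unrestricted and rely on self-correction. His convergence theory, however, assumes the required properties of the scaled steps. Whether self-correction can supply them is the subject of this paper.

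### 1.1. Contributions

Let $d$ be the dimension and let $\kappa$ be the ratio of the constants in the curvature inequalities (3) below.

- **Self-correction holds in every iteration.** Under anti-concentrated gradient noise, all moments of the inverse Hessian approximations are bounded uniformly in time, even if each curvature pair is chosen by an adversary who has seen the step (Theorem 3 and Corollary 4). This is a smoothed analysis in the sense of Spielman & Teng (2004). It extends to Curtis's algorithm, in which the matrix depends on the gradient that it multiplies.
- **The form of the bound is correct.** For $\kappa\ge d$ and inverse-polynomial noise, the worst-case size of the matrices is $\kappa^{\Theta(\ln d)}$. Without noise, it is exponential in the number of iterations (Theorem 12).
- **The assumptions on the scaled steps can be removed.** A one-iteration lag and a mean-zero perturbation give an algorithm that converges on nonconvex problems under standard assumptions on the gradient estimates (Theorems 8 and 9). The BFGS formula and Curtis's curvature pairs are retained.
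- **Affine invariance is preserved.** With same-sample gradient differences, the conditioning of the problem affects the guarantee only through a logarithmic warm-up (Corollary 10).

## 2. Fundamentals

Consider the minimization of $f(w):=\mathbb E[F(w,\xi)]$ over $\mathbb R^d$, where $d\ge2$ unless stated otherwise. Throughout, $\|\cdot\|$ is the Euclidean or spectral norm. A stochastic BFGS method sets $w_{k+1}\leftarrow w_k+s_k$, typically with

$$s_k\leftarrow-\alpha_kM_kg_k, \tag{1}$$

where $g_k$ is a stochastic gradient. Steps are assumed to be nonzero. Starting from a fixed $M_1\succ0$, the matrices are updated by

$$M_{k+1}\leftarrow V_k^TM_kV_k+\frac{s_ks_k^T}{s_k^Tv_k},\qquad V_k:=I-\frac{v_ks_k^T}{s_k^Tv_k}. \tag{2}$$

Let $H_k:=M_k^{-1}$. The only requirement on $v_k$ is that, for fixed $0<\eta\le\theta$,

$$\eta\le\frac{s_k^Tv_k}{\|s_k\|^2}\quad\text{and}\quad\frac{\|v_k\|^2}{s_k^Tv_k}\le\theta. \tag{3}$$

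Set $\kappa:=\theta/\eta$. Algorithm SC-BFGS of Curtis (2016) takes $\eta<1<\theta$ and combines (1)–(2) with

$$v_k\leftarrow\beta_ks_k+(1-\beta_k)\alpha_k(g_{k+1}-g_k), \tag{4}$$

where $\beta_k$ is the least number in $[0,1]$ for which (3) holds. Its analysis makes two assumptions on $M_kg_k$: a bound on its second moment, and a descent condition on its mean.

The following notion of noise will be used. For $a\ge1$, a nonzero random vector $x$ is called *$a$-spread* if

$$\mathbb P\big(|u^Tx|\le t\|x\|\big)\le at\quad\text{for all unit vectors }u\text{ and all }t>0.$$

**Lemma 1.** *If $\|\bar x\|\le G$, $\delta>0$, and $z\sim\mathcal N(0,I)$, then $\bar x+\delta z$ is $a$-spread with $a=2\sqrt{d+G^2/\delta^2}$.*

All proofs are given in Appendix A.

## 3. Self-Correcting Properties of BFGS under Noise

The argument of Byrd & Nocedal (1989) follows a trace and a determinant. The argument here follows all partial products of the eigenvalues. For $B\succ0$, let $\pi_j(B)$ be the product of its $j$ largest eigenvalues, with $\pi_{d+1}:=\pi_d$. Define

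$$B_k:=I+\theta M_k\quad\text{and}\quad\chi_k:=\|B_k\|\,\frac{s_k^TB_k^{-1}s_k}{\|s_k\|^2}\ \ge1 .$$

The quantity $\chi_k$ equals one when $s_k$ is a leading eigenvector of $M_k$. It is of moderate size whenever $g_k$ in (1) is not nearly orthogonal to such an eigenvector.

**Lemma 2.** *If (2) and (3) hold, then $\|B_{k+1}\|\le4\kappa\|B_k\|$ and*

$$\pi_j(B_{k+1})\le4\kappa\chi_k\,\frac{\pi_{j+1}(B_k)}{\|B_k\|}\quad\text{for all }j\in\{1,\dots,d\}. \tag{5}$$

The closest earlier inequality is due to Xie (2026), who relates elementary symmetric polynomials of adjacent degrees in a study of deterministic nonsmooth BFGS.

To interpret (5), regard the logarithms of the eigenvalues of $B_k$ as water levels in $d$ cups. Each update empties the fullest cup and then pours in at most $\ln(4\kappa\chi_k)$ units. In this *cup game*, greedy emptying is known to keep every level within a harmonic factor of the amount poured per round (Dietz & Sleator, 1987). That argument, together with an averaging step that handles the heavy tail of $\chi_k$, gives the main result.

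**Theorem 3.** *Let (2) and (3) hold. Suppose that there are constants $\nu\in(0,1]$ and $A\ge1$, a filtration $\{\mathcal F_k\}$, and adapted random variables $\zeta_k\ge1$ with $\zeta_0=1$, such that*

$$\chi_k\le\zeta_{k-1}\zeta_k\quad\text{and}\quad\mathbb E[\zeta_k^\nu\mid\mathcal F_{k-1}]\le A^\nu\quad\text{for all }k\ge1. \tag{6}$$

*Let $\ell:=2+\ln d$. Then, for all $q>0$ and $k\ge1$,*

$$\big(\mathbb E\|B_k\|^q\big)^{1/q}\le\Big(A^2(4\kappa)^{1+q/\nu}\Big)^{\ell}\,\|B_1\|^{\iota_k}, \tag{7}$$

*where $\iota_k:=\min\{1,e^{-(k-d-2q\ell/\nu)/d}\}$. Moreover,*

$$\limsup_{K\to\infty}\frac1K\sum_{k=1}^K\mathbb E\ln\|B_k\|\le\ln(4\kappa A^2). \tag{8}$$

Thus the matrices have polynomial size in a typical iteration and quasi-polynomial moments in every iteration. Markov's inequality with the best $q$ also gives a log-normal tail: for $t>1$,

$$\mathbb P\Big(\|B_k\|\ge t\,(4\kappa A^2)^\ell\|B_1\|\Big)\le\exp\Big(-\frac{\nu\ln^2t}{4\ell\ln(4\kappa)}\Big). \tag{9}$$

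The next result verifies (6) in three settings. In parts (a) and (b), $s_k$ is $\mathcal F_k$-measurable, and $\mathcal F_k^-$ is a σ-algebra between $\mathcal F_{k-1}$ and $\mathcal F_k$ that determines $M_k$. In those two parts, $v_k$ is arbitrary subject to (3).

**Corollary 4.** *Condition (6) holds in each of the following cases.*

*(a) One has $s_k=-\alpha_k(M_k+\Gamma I)g_k$ with $\Gamma\in[0,1/\theta]$, and $g_k$ is $a$-spread given $\mathcal F_k^-$. Here $\nu=1/2$ and $A=8a$.*

*(b) The vector $H_k^{1/2}s_k$ is $a$-spread given $\mathcal F_k^-$. Here $\nu=1/4$ and $A=16a^2$.*

*(c) The matrices are generated by SC-BFGS with $d\ge3$, $M_1=I$, and any positive stepsizes. The gradients are $g_k=\bar g_k+\delta z_k$, where $\|\bar g_k\|\le G$, $\delta>0$, and $z_k\sim\mathcal N(0,I)$ is independent of $\bar g_k$ and the past. Here $\nu=1/18$ and $A=C\kappa^3(\sqrt d+G/\delta)^{10}$ for an absolute constant $C$.*

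Part (a) with $\Gamma=0$ covers unregularized online BFGS. Part (c) and the Cauchy–Schwarz inequality give $\sup_k\mathbb E\|M_kg_k\|^2<\infty$. This proves, in total expectation, the second-moment bound assumed for SC-BFGS.

In case (b), the other end of the spectrum is controlled as well. The contraction responsible is the one used for scaled random directions by Gower & Richtárik (2017) and Lin et al. (2022).

**Theorem 5.** *In the setting of Corollary 4(b), the trace $T_k:=\operatorname{trace}(H_k)$ satisfies, for all $q\ge1$ and $k\ge1$,*

$$\big(\mathbb E\,T_k^q\big)^{1/q}\le3qa^2\theta+\Big(1-\frac1{3qa^2}\Big)^{k-1}T_1 .$$

*Hence every moment of the condition number of $M_k$ is bounded uniformly in $k$.*

## 4. Proposed Algorithm

The hypothesis of Corollary 4(b) can be enforced by *dithering*, that is, by adding to the step a mean-zero vector that is isotropic in the current metric. Algorithm DSC-BFGS does this. It also scales $g_k$ by the preceding matrix, a familiar way to avoid bias in adaptive methods (Li & Orabona, 2019).

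**Algorithm DSC-BFGS: Dithered Self-Correcting BFGS**

1. Choose $w_1$, $M_1\succ0$, $\delta>0$, and positive stepsizes $\{\alpha_k\}$. Set $M_0\leftarrow M_1$ and sample $g_1$.
2. For $k=1,2,\dots$:
   - Set $p_k\leftarrow-M_{k-1}g_k$ and draw an independent $z_k\sim\mathcal N(0,I)$.
   - Set $s_k\leftarrow\alpha_k\big(p_k+\delta\,(p_k^TH_kp_k)^{1/2}M_k^{1/2}z_k\big)$.
   - Set $w_{k+1}\leftarrow w_k+s_k$ and sample $g_{k+1}$.
   - Choose any $v_k$ satisfying (3), for example by (4).
   - Set $M_{k+1}$ by (2).

Let $\mathcal F_k^-$ contain everything generated before $z_k$, and let $\mathcal F_k$ also contain $z_k$. Given $\mathcal F_k^-$, the vector $H_k^{1/2}s_k$ is proportional to a unit vector plus $\delta z_k$. By Lemma 1, Corollary 4(b) and Theorem 5 apply with

$$a:=2\sqrt{d+\delta^{-2}}.$$

### 4.1. Global Convergence

The following assumption makes no reference to the matrices.

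**Assumption 6.** *The function $f$ has finite infimum $f_{\inf}$ and an $L$-Lipschitz gradient on $\mathbb R^d$. For some $\sigma,\tau>0$ and all $k$, almost surely $g_k\ne0$,*

$$\mathbb E[g_k\mid\mathcal F_{k-1}]=\nabla f(w_k),\quad\text{and}\quad\mathbb E[\|g_k\|^2\mid\mathcal F_{k-1}]\le\sigma+\tau\|\nabla f(w_k)\|^2 .$$

Let $\Delta_k:=f(w_k)-f_{\inf}$, and define the $\mathcal F_{k-1}$-measurable quantity

$$U_k:=\|M_{k-1}\|^2\Big(1+\delta^2d\,(T_{k-1}+\theta)\big(\kappa\|M_{k-1}\|+\eta^{-1}\big)\Big).$$

**Lemma 7.** *Under Assumption 6, Algorithm DSC-BFGS satisfies*

$$\mathbb E[\Delta_{k+1}\mid\mathcal F_{k-1}]\le(1+L^2\tau\alpha_k^2U_k)\Delta_k-\frac{\alpha_k\|\nabla f(w_k)\|^2}{T_{k-1}}+\tfrac12L\sigma\alpha_k^2U_k. \tag{10}$$

*There are finite constants $\bar U$ and $\bar T\ge\theta$, depending only on $(d,\delta,\eta,\theta,M_1)$, such that $\mathbb E\,U_k\le\bar U$ and $\mathbb E\,T_{k-1}^2\le\bar T^2$ for all $k\ge1$.*

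The first guarantee allows $f$ to be nonconvex.

**Theorem 8.** *Let Assumption 6 hold.*

*(a) If $\sum\alpha_k=\infty$ and $\sum\alpha_k^2<\infty$, then almost surely $\{f(w_k)\}$ converges and $\liminf_k\|\nabla f(w_k)\|=0$.*

*(b) Let $\epsilon\in(0,1)$ and $\alpha_k\equiv\alpha$, where $3L^2\tau\bar U\alpha^2K\le\epsilon$. With probability at least $1-\epsilon$,*

$$\Big(\frac1K\sum_{k=1}^K\|\nabla f(w_k)\|\Big)^2\le\frac{25\bar T}{\epsilon^2}\Big(\frac{\Delta_1}{\alpha K}+\tfrac12L\sigma\bar U\alpha\Big).$$

*The right-hand side is $\mathcal O(K^{-1/2})$ when $\alpha$ is proportional to $K^{-1/2}$.*

Under strong convexity, the rate improves to $\mathcal O(1/k)$.

**Theorem 9.** *Let Assumption 6 hold, let $f$ be $c$-strongly convex, and let $\epsilon\in(0,1)$. Take $\alpha_k=\alpha/(k+k_1)$, where*

$$\alpha\ge\frac{3a^2\theta}{c}\quad\text{and}\quad k_1\ge\max\Big\{\frac{3L^2\tau\bar U\alpha^2}{\epsilon},\Big(\frac{36\bar T}{\theta\epsilon}\Big)^2\Big\}.$$

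*Then, for each $k$, with probability at least $1-\epsilon$,*

$$\Delta_k\le\frac{25}{\epsilon}\Big(\frac{(1+k_1)^2\Delta_1}{(k+k_1)^2}+\frac{2L\sigma\bar U\alpha^2}{k+k_1}\Big).$$

Neither the update (2) nor the dither refers to a fixed inner product. If the same is true of $v_k$, then the analysis can be carried out in the most favorable coordinates, which the algorithm need not know.

**Corollary 10.** *Suppose that each $F(\cdot,\xi)$ is twice continuously differentiable with $\eta P\preceq\nabla^2F(w,\xi)\preceq\theta P$ for an unknown $P\succ0$. Let $w_*$ minimize $f$, and suppose that $\sigma_P:=\mathbb E\|P^{-1/2}\nabla F(w_*,\xi)\|^2$ is finite. Run DSC-BFGS with $\delta=d^{-1/2}$, independent samples $\xi_k$, nonzero unbiased gradients $g_k=\nabla F(w_k,\xi_k)$, and the undamped pairs*

$$v_k=\nabla F(w_k+s_k,\xi_k)-g_k .$$

*Let $\varrho:=\theta\|P^{1/2}M_1P^{1/2}\|+\theta^{-1}\|P^{-1/2}H_1P^{-1/2}\|$. There is an absolute constant $C$ with the following property. Perform at least $Cd\ln(d\varrho)$ warm-up iterations with the iterate held fixed. Then reset the counter and use the stepsizes of Theorem 9 with $\alpha=24d\kappa$ and $k_1=\epsilon^{-2}(\kappa d)^{C\ln d}$. For each $k$, with probability at least $1-\epsilon$,*

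$$\Delta_k\le\epsilon^{-5}(\kappa d)^{\mathcal O(\ln d)}\Big(\frac{\Delta_1}{k^2}+\frac{\sigma_P}{\theta k}\Big).$$

Here $\kappa$ measures how much the sample Hessians vary relative to $P$. It can be small while $P$ is arbitrarily ill conditioned.

### 4.2. Practical Considerations

Any factor of $M_k$ may replace $M_k^{1/2}$ without changing the distribution of the step. An iteration therefore costs $\mathcal O(d^2)$ operations if a Cholesky factor is updated. With (4), it requires one stochastic gradient and no common random numbers.

The lag addresses a real bias, since the descent condition assumed for SC-BFGS can fail. Take $d=1$, $M_1=1$, $\eta=0.8$, and $\theta=1.2$. Where $f$ has slope $-0.05$, let $g_k$ independently equal $1$ with probability $0.65$ and $-2$ otherwise. By (1) and (4), $H_{k+1}$ is the projection of $H_k(1-g_{k+1}/g_k)$ onto $[\eta,\theta]$. It thus equals $\eta$ if $g_{k+1}=g_k$ and $\theta$ otherwise. Consequently,

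$$\theta\,\mathbb E[M_{k+1}g_{k+1}]=-0.05+\tfrac12(0.65^2-2\cdot0.35^2)>0,$$

and the mean step points uphill. Corollary 4(c) should therefore be read as a stability result for SC-BFGS, not as a convergence result.

When $M_k$ is formed before $g_k$ is sampled, as in oBFGS, spread noise by itself rules out divergence of the objective.

**Corollary 11.** *In the setting of Corollary 4(a), let Assumption 6 hold with conditioning on $\mathcal F_k^-$, and let $\sum\alpha_k^2<\infty$. Then $\{f(w_k)\}$ converges almost surely to a finite limit. If also $\Gamma>0$ and $\sum\alpha_k=\infty$, then $\liminf_k\|\nabla f(w_k)\|=0$ almost surely.*

For such noise, the shift that RES adds to each update is thus unnecessary. Mini-batch gradients from a finite data set are not spread, however, and for them the guarantees of this paper require the dither.

## 5. Worst-Case Examples

This section shows that the need for noise, the exponent of order $\ln d$ in (7), and the shape of the tail (9) are inherent in (2)–(3). Below, the $z_k$ are independent $\mathcal N(0,I)$ vectors.

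**Theorem 12.** *Let $\kappa\ge4$, $M_1=I/\theta$, and $s_k=-M_kg_k$. In each case below, there is a rule for choosing $v_k$ subject to (3) that has the stated effect.*

*(a) For suitable unit vectors $g_k$, one has $\theta M_kg_k=g_k$ and $\theta\|M_k\|=\kappa^{k-1}$ for all $k$.*

*(b) Let $g_k=\bar g_k+z_k/(4\kappa d)$ for suitable unit vectors $\bar g_k$ determined by the past. With $J:=\lfloor\log_2d\rfloor$,*
$$\mathbb P\big(\theta\|M_{2^J}\|\ge(\kappa/2)^J\big)\ge\tfrac12 .$$

*(c) Let $g_k=z_k$. With $Q:=1+(\lfloor\log_2\kappa\rfloor-1)\lceil32\ln(2d)\rceil$ and $J:=\lfloor\log_Qd\rfloor$,*
$$\mathbb P\big(\theta\|M_{Q^J}\|\ge(\kappa/4)^J\big)\ge\tfrac12 .$$

*(d) Let $d=2$ and $g_k=z_k$. For all $n\ge1$,*
$$\mathbb P\big(\theta\|M_{n+1}\|\ge(\kappa/2)^n\big)\ge\kappa^{-n^2/2}.$$

In (a), every step is perfectly aligned with the negative gradient while the matrices diverge. In (b), the gradients are $9\kappa d$-spread. For $\kappa\ge d$, the upper bound (7) and the lower bound then both give $\theta\,\mathbb E\|M_k\|=\kappa^{\Theta(\ln d)}$ in the worst case. Part (c) shows that even purely isotropic noise admits no bound polynomial in $\kappa$ and $d$. These examples use adversarial pairs, and a particular rule such as (4) may behave better.

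## 6. Conclusion

Under noise, the two curvature inequalities behind classical self-correction bound the inverse Hessian approximations of BFGS in every iteration. Dithering extends the bound to their condition numbers. This gives convergence guarantees for full-memory stochastic BFGS with unrestricted matrices. The worst-case constants are large, and Theorem 12 shows that polynomial matrix bounds would require more than (3). Whether the damping rule (4) provides such bounds is left open. No numerical experiments have been performed.

## A. Proofs

When a single update is considered, the index $k$ is dropped and $k+1$ is written as $+$. Define

$$e:=\frac{s}{\|s\|},\quad\Pi:=I-ee^T,\quad N:=\Pi M\Pi,\quad t:=\frac{\Pi v}{e^Tv},\quad\gamma:=\frac{\theta\|s\|^2}{s^Tv}.$$

Then $V=\Pi-te^T$, and (2)–(3) are equivalent to

$$\theta M_+=\theta V^TNV+\gamma ee^T,\qquad1+\|t\|^2\le\gamma\le\kappa. \tag{11}$$

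Every $t\perp e$ and $\gamma$ satisfying these inequalities is realized by $v=(\theta\|s\|/\gamma)(e+t)$. Since $VV^T=\Pi+tt^T$, one also has

$$\|M_+\|\le\kappa\|N\|+\eta^{-1}\le\kappa\|M\|+\eta^{-1}. \tag{12}$$

**Proof of Lemma 1.** In this proof $t$ is the scalar in the definition of a spread vector. The claim is trivial for $t\ge1/2$, so let $t<1/2$. Put $x=\bar x+\delta z$, and let $x_\perp$ be its component orthogonal to $u$. If $|u^Tx|\le t\|x\|$, then $|u^Tx|\le2t\|x_\perp\|$. The variable $u^Tx$ is independent of $x_\perp$ and has density at most $1/(\delta\sqrt{2\pi})$. The probability is therefore at most
$$\frac{4t\,\mathbb E\|x_\perp\|}{\delta\sqrt{2\pi}}\le\frac{2t\sqrt{G^2+d\delta^2}}{\delta}.\qquad\square$$

**Proof of Lemma 2.** Let $\tilde B:=I+\theta N=\Pi B\Pi+ee^T$. Its eigenvalues are those of the compression of $B$ to $e^\perp$, all at least one, together with the eigenvalue one.

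For $j<d$, let $\mathcal U\subseteq e^\perp$ be spanned by $j$ leading eigenvectors of $\tilde B$, so that $\pi_j(\tilde B)=\det(B|_{\mathcal U})$. The Schur complement formula gives

$$\det(B|_{\mathcal U\oplus\operatorname{span}(e)})=\det(B|_{\mathcal U})\,\min_{x\in\mathcal U}(e+x)^TB(e+x).$$

The left-hand side is at most $\pi_{j+1}(B)$ by interlacing. Since $e^T(e+x)=1$, the Cauchy–Schwarz inequality shows that the minimum is at least $1/(e^TB^{-1}e)$. Hence

$$\pi_j(\tilde B)\le(e^TB^{-1}e)\,\pi_{j+1}(B)=\chi\,\pi_{j+1}(B)/\|B\|. \tag{13}$$

This also holds for $j=d$, because $\pi_d(\tilde B)=\pi_{d-1}(\tilde B)$.

Now put $b:=\sqrt{1+\gamma}$ and $S:=V+e(be+t/b)^T$. Using $e^TV=0$, one finds $\Pi S=V$ and

$$S^TS=I+(\gamma+\|t\|^2)ee^T+\frac{tt^T}{1+\gamma}\succeq I+\gamma ee^T .$$

By (11), $B_+\preceq S^TS+\theta V^TNV=S^T\tilde BS$. Also, since $S^TS\succeq I$,

$$\pi_j(S^TS)\le\det(S^TS)=(1+\gamma+\|t\|^2)\Big(1+\frac{\|t\|^2}{1+\gamma}\Big)\le4\kappa .$$

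The product of the $j$ largest singular values is submultiplicative (Horn & Johnson, 1991, Thm. 3.3.4). Applied to $\tilde B^{1/2}S$, this gives $\pi_j(B_+)\le4\kappa\,\pi_j(\tilde B)$. Combining with (13) proves (5). Taking $j=1$ and using $\|\tilde B\|\le\|B\|$ proves the first claim. □

**Proof of Theorem 3.** Let $h_{k,j}:=j^{-1}\ln\pi_j(B_k)$, which is nonnegative and nonincreasing in $j$. Let $x_k:=\ln(4\kappa\chi_k)$. Taking logarithms in (5) and using $h_{k,1}\ge h_{k,j}$ for all $j$ gives

$$h_{k+1,j}\le h_{k,j+1}+\frac{x_k}{j}\quad(j<d),\qquad h_{k+1,d}\le\Big(1-\frac1d\Big)h_{k,d}+\frac{x_k}{d}.$$

Define $\omega_i:=1/i$ for $1\le i<d$, and $\omega_i:=d^{-1}(1-1/d)^{i-d}$ for $i\ge d$. Set $\omega_i:=0$ for $i\le0$. Then $\sum_i\omega_i\le\ell$. Apply the first inequality for $j=1,\dots,d-1$ and then the second repeatedly, stopping when iteration one is reached. The result is

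$$h_{k,1}\le\sum_{n\ge1}\omega_{k-n}x_n+(1-1/d)^{\max\{k-d,0\}}h_{1,1}. \tag{14}$$

This remains true for $k\le1$ under the convention $h_{k,1}:=h_{1,1}$.

Let $m:=\lceil2q\ell/\nu\rceil$. By Lemma 2, $h_{k,1}\le h_{k-i,1}+i\ln(4\kappa)$ for all $i\ge0$. Average this over $i=0,\dots,m-1$ and apply (14) to each term. Since $m-1\le2q\ell/\nu$,

$$h_{k,1}\le\frac{q\ell}{\nu}\ln(4\kappa)+\iota_kh_{1,1}+\sum_{n\ge1}\bar\omega_nx_n,\qquad\bar\omega_n:=\frac1m\sum_{i=0}^{m-1}\omega_{k-i-n}.$$

The averaged weights are deterministic, vanish for $n\ge k$, and satisfy $\bar\omega_n\le\ell/m$ and $\sum_n\bar\omega_n\le\ell$. By (6),

$$\|B_k\|^q\le(4\kappa)^{q\ell(1+q/\nu)}\,\|B_1\|^{q\iota_k}\prod_{n=1}^{k-1}\zeta_n^{r_n},\qquad r_n:=q(\bar\omega_n+\bar\omega_{n+1}).$$

Here $r_n\le\nu$ and $\sum_nr_n\le2q\ell$. Jensen's inequality gives $\mathbb E[\zeta_n^{r_n}\mid\mathcal F_{n-1}]\le A^{r_n}$. Successive conditioning therefore bounds the expectation of the product by $A^{2q\ell}$, which proves (7).

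Finally, (5) with $j=d$ reads $h_{k,1}\le x_k+d\,h_{k,d}-d\,h_{k+1,d}$. Summing over $k$ and using $\mathbb E\,x_k\le\ln(4\kappa A^2)$, again by Jensen's inequality, proves (8). □

**Proof of Corollary 4.** If $x$ is $a$-spread and $u$ is a unit vector, then $Y:=\|x\|/|u^Tx|$ satisfies

$$\mathbb E\,Y^{1/2}\le\int_0^\infty\min\{1,a/r^2\}\,dr=2\sqrt a. \tag{15}$$

Also, $\|B^{-1}(M+\Gamma I)\|\le1/\theta$ for $\Gamma\in[0,1/\theta]$. Thus, whenever $s$ is parallel to $(M+\Gamma I)g$,

$$e^TB^{-1}e\le\min\Big\{1,\frac{\|g\|}{\theta\|(M+\Gamma I)g\|}\Big\}. \tag{16}$$

*(a)* Let $u$ be a leading unit eigenvector of $M$, and define $Y$ with $x=g$. Since $\|(M+\Gamma I)g\|\ge\|M\|\,|u^Tg|$, inequality (16) gives $\chi\le1+Y\le2Y$. Take $\zeta_k=\chi_k$ and apply (15) conditionally.

*(b)* Use the same $u$, and define $Y$ with $x=H^{1/2}s$. Comparing eigenvalues shows that $\|B\|B^{-1}\preceq\|M\|H$. Hence $\chi\le\|M\|\|x\|^2/(x^TMx)\le Y^2$. Again take $\zeta_k=\chi_k$ and apply (15).

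*(c)* Let $\mathcal F_k$ contain everything through $g_k$, and let $C$ denote absolute constants. Scaling $(s_k,v_k)$ by a positive number changes neither (2) nor (3). One may therefore take $\alpha_k=1$ and $\delta=1$, with $G$ replaced by $G/\delta$. Let $e_0$ be any fixed unit vector, and define

$$b_k:=1+\|g_k\|+1/|e_{k-1}^Tg_k|.$$

The Gaussian term in $g_k$ ensures that $\mathbb E[b_k^{1/2}\mid\mathcal F_{k-1}]\le C(G+\sqrt d)^{1/2}$.

Fix $k$ and put $y:=g_+-g$. Let $u\perp e$ be a leading unit eigenvector of $N$, which is $\mathcal F_k$-measurable. By (11), $u^TM_+g_+=\|N\|\,u^TVg_+$. By (12), $\|B_+\|\le2\kappa+\kappa\theta\|N\|$. Applying (16) at iteration $k+1$ yields

$$\chi_{k+1}\le2\kappa+\kappa\|g_+\|/|u^TVg_+|. \tag{17}$$

Substituting $v=\beta s+(1-\beta)y$ gives

$$u^TVg_+=u^Tg+\omega\,u^Ty,\qquad\omega:=\frac{\beta\|s\|-(1-\beta)e^Tg}{e^Tv}.$$

*A lower bound for $\omega$.* One has $-e^Tg=g^TMg/\|s\|>0$ and $e^Tv\le\theta\|s\|$. If $\beta\ge\eta/2$, it follows that $\omega\ge1/(2\kappa)$. If $\beta<\eta/2$, then $\eta\|s\|\le e^Tv\le\beta\|s\|+\|y\|$ gives $\|s\|\le2\|y\|/\eta$. Moreover, $\theta M_k\succeq e_{k-1}e_{k-1}^T$, by (11) for $k>1$ and by $M_1=I$ for $k=1$. Hence, in this second case,

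$$\omega\ge\frac{g^TMg}{2\theta\|s\|^2}\ge\frac{(e_{k-1}^Tg)^2}{8\kappa^2\|y\|^2}.$$

Since $\|y\|\le b_kb_{k+1}$, both cases give

$$1/\omega\le8\kappa^2b_k^4b_{k+1}^2. \tag{18}$$

*Anti-concentration.* Let $D:=u^Ty+u^Tg/\omega$, so that $u^TVg_+=\omega D$. Given $\mathcal F_k$, the constraints (3) involve $y$ only through $e^Ty$ and $\|\Pi y\|$. The same is therefore true of $\beta$ and $\omega$.

As $d\ge3$, there is an $\mathcal F_k$-measurable plane in $e^\perp$ that contains $u$. Condition on $\mathcal F_k$, on $\bar g_{k+1}$, and on the component of $y$ orthogonal to this plane. The planar component of $y$ is then Gaussian with identity covariance and a mean of norm $r_0\le G+\|g\|$. In polar coordinates, $D=r\cos\phi+\Psi(r)$ for some function $\Psi$.

For every real $x$, the set $\{\phi\in[0,2\pi]:|\cos\phi-x|\le\varepsilon\}$ has measure at most $C\sqrt\varepsilon$. It follows that $\int_0^{2\pi}|D|^{-1/4}d\phi\le Cr^{-1/4}$. The Gaussian density on the circle of radius $r$ is at most $e^{-(r-r_0)^2/2}$. The conditional expectation of $|D|^{-1/4}$ is thus at most

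$$C\int_0^\infty r^{3/4}e^{-(r-r_0)^2/2}\,dr\le C(1+G)^{3/4}b_k^{3/4}.$$

So $Y_{k+1}:=1/(b_k^3|D|)$ satisfies $\mathbb E[Y_{k+1}^{1/4}\mid\mathcal F_k]\le C(1+G)^{3/4}$.

*Verification of (6).* Set $Y_1:=0$ and $\zeta_k:=8\kappa^3b_k^7(1+Y_k)$. One has $\chi_1=1$, and (17)–(18) give

$$\chi_{k+1}\le8\kappa^3b_k^7b_{k+1}^3(1+Y_{k+1})\le\zeta_k\zeta_{k+1}.$$

By Hölder's inequality, with all expectations conditional on $\mathcal F_{k-1}$,

$$\mathbb E\,\zeta_k^{1/18}\le(8\kappa^3)^{1/18}\big(\mathbb E\,b_k^{1/2}\big)^{7/9}\big(\mathbb E(1+Y_k)^{1/4}\big)^{2/9}\le\big(C\kappa^3(G+\sqrt d)^{10}\big)^{1/18}.\qquad\square$$

**Proof of Theorem 5.** Let $\hat x_k$ be the unit vector along $H_k^{1/2}s_k$, and let $X_k:=\hat x_k^TH_k\hat x_k/T_k\in[0,1]$. The BFGS trace identity and (3) give

$$T_{k+1}=T_k-\frac{\|H_ks_k\|^2}{s_k^TH_ks_k}+\frac{\|v_k\|^2}{s_k^Tv_k}\le(1-X_k)T_k+\theta. \tag{19}$$

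For every $\mathcal F_k^-$-measurable unit vector $u$,

$$\mathbb E[(u^T\hat x_k)^2\mid\mathcal F_k^-]\ge\int_0^{1/a}2r(1-ar)\,dr=\frac1{3a^2}.$$

Expanding in an eigenbasis of $H_k$ gives $\mathbb E[X_k\mid\mathcal F_k^-]\ge1/(3a^2)$. Since $(1-X_k)^q\le1-X_k$, Minkowski's inequality yields

$$(\mathbb E\,T_{k+1}^q)^{1/q}\le\Big(1-\frac1{3a^2}\Big)^{1/q}(\mathbb E\,T_k^q)^{1/q}+\theta\le\Big(1-\frac1{3qa^2}\Big)(\mathbb E\,T_k^q)^{1/q}+\theta .$$

Iterating proves the bound. The condition number is at most $T_k\|M_k\|$, so the last claim follows from (7) and the Cauchy–Schwarz inequality. □

**Proof of Lemma 7.** The matrix $M_{k-1}$ is $\mathcal F_{k-1}$-measurable and $M_{k-1}\succeq I/T_{k-1}$. The dither has conditional mean zero, so $\mathbb E[s_k\mid\mathcal F_{k-1}]=-\alpha_kM_{k-1}\nabla f(w_k)$. By (12) and (19),

$$\mathbb E[\|s_k\|^2\mid\mathcal F_k^-]=\alpha_k^2\big(\|p_k\|^2+\delta^2\,p_k^TH_kp_k\operatorname{trace}(M_k)\big)\le\alpha_k^2U_k\|g_k\|^2 .$$

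Insert these facts into $f(w_{k+1})\le f(w_k)+\nabla f(w_k)^Ts_k+\frac L2\|s_k\|^2$. Assumption 6 and the standard bound $\|\nabla f(w_k)\|^2\le2L\Delta_k$ then give (10). The moment bounds follow from (7) with $q=6$, Theorem 5 with $q=2$, and the Cauchy–Schwarz inequality. □

The next two proofs use $Z_k:=\exp\big(L^2\tau\sum_{j<k}\alpha_j^2U_j\big)$. Note that $Z_{k+1}$ is $\mathcal F_{k-1}$-measurable.

**Proof of Theorem 8.** *(a)* The theorem of Robbins & Siegmund (1971) concerns nonnegative adapted sequences with $\mathbb E[\Delta_{k+1}\mid\mathcal F_{k-1}]\le(1+a_k)\Delta_k-c_k+b_k$. It states that if $\sum a_k$ and $\sum b_k$ are almost surely finite, then almost surely $\Delta_k$ converges and $\sum c_k<\infty$.

The series $\sum\alpha_k^2U_k$ has finite mean, so this theorem applies to (10). Hence $\Delta_k$ converges and $\sum\alpha_k\|\nabla f(w_k)\|^2/T_{k-1}<\infty$ almost surely.

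It remains to show that $\sum\alpha_k/T_{k-1}=\infty$. Let $S_K:=\sum_{k\le K}\alpha_k$. By Fatou's lemma, $\liminf_KS_K^{-1}\sum_{k\le K}\alpha_kT_{k-1}$ is almost surely finite. The claim now follows from $S_K\to\infty$ and

$$\sum_{k\le K}\frac{\alpha_k}{T_{k-1}}\ge\frac{S_K^2}{\sum_{k\le K}\alpha_kT_{k-1}}.$$

*(b)* Divide (10) by $Z_{k+1}$, take expectations, and sum. This gives

$$\mathbb E\,W\le\Delta_1+\tfrac12L\sigma\bar U\alpha^2K,\qquad W:=\sum_{k=1}^K\frac{\alpha\|\nabla f(w_k)\|^2}{T_{k-1}Z_{k+1}}.$$

By the Cauchy–Schwarz inequality,

$$\Big(\frac1K\sum_{k=1}^K\|\nabla f(w_k)\|\Big)^2\le\Big(\frac1K\sum_{k=1}^KT_{k-1}\Big)\frac{Z_{K+1}W}{\alpha K}.$$

By Markov's inequality, each of the events $\ln Z_{K+1}>1$, $K^{-1}\sum T_{k-1}>3\bar T/\epsilon$, and $W>3\,\mathbb EW/\epsilon$ has probability at most $\epsilon/3$. Outside these events the stated bound holds, since $9\exp(1)<25$. □

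**Proof of Theorem 9.** Let $n_k:=k+k_1$. Define $R_1:=n_1^2$ and the $\mathcal F_{k-1}$-measurable weights

$$R_{k+1}:=\min\big\{n_{k+1}^2,\ R_k\exp(2c\alpha_k/T_{k-1})\big\}.$$

Use $\|\nabla f(w_k)\|^2\ge2c\Delta_k$ and $1+x\le\exp(x)$ in (10), and multiply by $R_{k+1}/Z_{k+1}$. Since $R_{k+1}\alpha_k^2\le4\alpha^2$, summation gives

$$\mathbb E[R_k\Delta_k/Z_k]\le n_1^2\Delta_1+2L\sigma\bar U\alpha^2k. \tag{20}$$

It remains to compare $R_k$ with $n_k^2$. The variables $Q_k:=\ln(n_k^2/R_k)$ satisfy $Q_1=0$ and $Q_{k+1}=\max\{0,Q_k+I_k\}$, where

$$I_k:=2\ln\frac{n_{k+1}}{n_k}-\frac{2c\alpha}{n_kT_{k-1}}\le\frac2{n_k}\Big(1-\frac{3a^2\theta}{T_{k-1}}\Big)\le\frac{2}{\theta n_k}\Big(\frac{T_{k-1}}{3a^2}-\theta\Big).$$

The last step uses $1-1/x\le x-1$. Let $\psi_k:=(\mathbb E[X_k\mid\mathcal F_k^-]-X_k)T_k$. These are martingale differences with $|\psi_k|\le T_k$, and (19) gives

$$\frac{T_k}{3a^2}-\theta\le T_k-T_{k+1}+\psi_k .$$

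Each $Q_k$ is zero or a sum of consecutive terms $I_j$. Bound $I_1$ by $2/n_1$ and sum the other terms by parts. This yields

$$\sup_kQ_k\le\frac2{n_1}+\frac2\theta\Big(\sup_{i\ge2}\frac{T_{i-1}}{n_i}+2\sup_{m\ge2}\Big|\sum_{j=2}^m\frac{\psi_{j-1}}{n_j}\Big|\Big).$$

One has $\sum_jn_j^{-2}\le1/k_1$. Bounding the first supremum by the square root of the sum of squares shows that its mean is at most $\bar T/\sqrt{k_1}$. By Doob's $L^2$ inequality, the second has mean at most $2\bar T/\sqrt{k_1}$. Hence

$$\mathbb E\sup_kQ_k\le\frac{12\bar T}{\theta\sqrt{k_1}}\le\frac\epsilon3 .$$

Also, $\mathbb E\ln Z_k\le L^2\tau\bar U\alpha^2/k_1\le\epsilon/3$. By Markov's inequality, with probability at least $1-\epsilon$, one has $Q_k\le1$, $\ln Z_k\le1$, and $R_k\Delta_k/Z_k$ at most $3/\epsilon$ times the right-hand side of (20). The result follows from

$$\Delta_k=\frac{R_k\Delta_k}{Z_k}\cdot\frac{Z_k\exp(Q_k)}{n_k^2}$$

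and $3\exp(2)<25$. □

**Proof of Corollary 10.** Apply the change of variables

$$w\mapsto P^{1/2}w,\qquad(g,v)\mapsto(P^{-1/2}g,P^{-1/2}v),\qquad M\mapsto P^{1/2}MP^{1/2}.$$

It preserves (2) and the form of the conditional distribution of each step. In the new coordinates, $v_k$ is the product of $s_k$ and a symmetric matrix with spectrum in $[\eta,\theta]$, so (3) holds. One may take $c=\eta$ and $L=\theta$. Furthermore,

$$\mathbb E\|\nabla F(w,\xi)\|^2\le2\sigma_P+2\theta^2\|w-w_*\|^2\le2\sigma_P+2\kappa^2\|\nabla f(w)\|^2,$$

so Assumption 6 holds with $\sigma=2\sigma_P$ and $\tau=2\kappa^2$.

Here $a^2=8d$, and the initial matrices satisfy $\|B_1\|\le1+\varrho$ and $T_1\le d\theta\varrho$. Theorems 3 and 5 apply whether or not the iterate moves. After $\mathcal O(d\ln(d\varrho))$ updates, the initial factor in (7) with $q=6$ is $\mathcal O(1)$, and the initial term in Theorem 5 with $q=2$ is at most $\theta$. From then on, one may take $\bar T=49d\theta$ and $\bar U=\theta^{-2}(\kappa d)^{\mathcal O(\ln d)}$.

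The proof of Theorem 9 uses only (10), (19), the conditional mean bound on $X_k$, and these two moment bounds. It therefore applies after the warm-up. Substituting the constants gives the claim. □

**Proof of Corollary 11.** Repeat the derivation of (10), conditioning on $\mathcal F_k^-$. The same inequality results, with $U_k$ replaced by $(\|M_k\|+\Gamma)^2$ and $1/T_{k-1}$ replaced by $\Gamma$. By Theorem 3 and Corollary 4(a), the new $U_k$ has uniformly bounded mean. The Robbins–Siegmund theorem then shows that, almost surely, $\Delta_k$ converges and $\Gamma\sum\alpha_k\|\nabla f(w_k)\|^2<\infty$. Both claims follow. □

**Proof of Theorem 12.** By scaling, take $\theta=1$. Let $\lambda_1\ge\dots\ge\lambda_d\ge1$ be the eigenvalues of $M$, and let $\mu_1\ge\dots\ge\mu_{d-1}$ be those of $N$ on $e^\perp$. They interlace: $\lambda_i\ge\mu_i\ge\lambda_{i+1}$.

*The basic move.* Fix $j$ and $\Lambda\in[\mu_j,\kappa\mu_j]$. Take $\gamma=\Lambda/\mu_j$. Take $t$ along an eigenvector for $\mu_j$, with $\|t\|^2=(\gamma-1)(1-1/\mu_j)$. The inequalities in (11) then hold. On the plane spanned by this eigenvector and $e$, the matrix $M_+$ has determinant $\mu_j\gamma=\Lambda$ and trace $\mu_j(1+\|t\|^2)+\gamma=\Lambda+1$. The remaining eigenvectors of $N$ are unaffected.

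The spectrum of $M_+$ thus consists of $\Lambda$, $1$, and the $\mu_i$ with $i\ne j$. Call this *raising $\mu_j$ to $\Lambda$*. It preserves $M\succeq I$ and satisfies

$$\lambda_i(M_+)\ge\lambda_{i+1}(M)\quad\text{for }i<d. \tag{21}$$

If a prescribed move is ever infeasible, use $v_k=s_k$ from then on.

Suppose also that $\lambda_1\le\Lambda$, a property that the move preserves. Put $D_j(M):=\sum_{i\le j}(\Lambda-\lambda_i)$. Let $\hat s$ be the normalized projection of $s$ on the span $\mathcal T$ of $j$ leading eigenvectors of $M$. The sum $\sum_{i<j}\mu_i$ is at least the trace of $M$ on $\mathcal T\cap s^\perp$, which equals $\sum_{i\le j}\lambda_i-\hat s^TM\hat s$. Therefore

$$D_j(M_+)\le D_j(M)-\hat s^T(\Lambda I-M)\hat s. \tag{22}$$

*(a)* Let $g_k$ be a unit eigenvector of $M_k$ for the eigenvalue one. Then $\mu_1=\lambda_1$. Raise it to $\kappa\lambda_1$.

*(b)* The event $\sum_{k<2^J}\|z_k\|^2\le2d^2$ has probability at least $1/2$ by Markov's inequality. Assume that it occurs. Stage $i=1,\dots,J$ has $m:=2^{J-i}$ steps and target $\Lambda:=(\kappa/2)^i$. It begins with $\lambda_1\le\Lambda$ and $\lambda_{2m}\ge\Lambda/\kappa$, as is true for $i=1$.

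In step $j\le m$ of the stage, let $\bar g$ be the $j$th unit eigenvector of $M$, and raise $\mu_j$ to $\Lambda$. This is feasible: by (21), the current $\lambda_{j+1}$ is at least the value of $\lambda_{2j}$ at the start of the stage, and hence at least $\Lambda/\kappa$.

Let $\phi$ be the angle between the lines spanned by $\hat s$ and $\bar g$, and put $\delta=1/(4\kappa d)$. Since $\delta\|z\|\le1/2$,

$$\sin\phi\le\frac{\Lambda\delta\|z\|}{\lambda_j(1-\delta\|z\|)}\le\frac{\|z\|}{2d}.$$

By (22), $D_j(M_+)\le D_{j-1}(M)+\Lambda\sin^2\phi$. Summing from $D_0=0$ shows that the stage ends with $D_m\le\Lambda/2$. Hence $\lambda_m\ge\Lambda/2$, which is the entry condition for the next stage. After $2^J-1$ steps in total, $\lambda_1=(\kappa/2)^J$.

*(c)* Let $n:=\lfloor\log_2\kappa\rfloor-1$. Stage $i=1,\dots,J$ uses $m:=Q^{J-i}$ and $\Lambda_0:=2^{n(i-1)}$. It begins with $\lambda_1\le\Lambda_0$ and $\lambda_{Qm}\ge\Lambda_0/2$, as is true for $i=1$. The stage has $n$ phases, with targets $\Lambda=2\Lambda_0,4\Lambda_0,\dots,2^n\Lambda_0$. Each phase has $m\lceil32\ln(2d)\rceil$ steps, and each step raises $\mu_m$ to the current target.

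The stage has $(Q-1)m$ steps, so (21) gives $\mu_m\ge\Lambda_0/2\ge\Lambda/\kappa$ throughout. Every move is thus feasible. By interlacing, these moves never decrease $\lambda_m$.

Suppose that a phase begins with $\lambda_m\ge\Lambda/4$, as the first phase of a stage does. In the eigenbasis, $\hat s$ is proportional to $(\lambda_jz_j)_{j\le m}$ for independent standard normal $z_j$. By symmetry,

$$\mathbb E[\hat s^T(\Lambda I-M)\hat s\mid M]\ge\frac1{16}\sum_{j\le m}(\Lambda-\lambda_j)\,\mathbb E\frac{z_j^2}{z_1^2+\dots+z_m^2}=\frac{D_m(M)}{16m}.$$

By (22), the conditional mean of $D_m$ at the end of the phase is at most $m\Lambda/(4d^2)$. Except with probability $1/(2d)$, the phase therefore ends with $\lambda_m\ge\Lambda/2$. This supplies the entry condition for the next phase or stage.

There are $Q^J-1<d$ steps in total, and hence fewer than $d$ phases. With probability at least $1/2$, all of them succeed, and then $\lambda_1=2^{nJ}\ge(\kappa/4)^J$.

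*(d)* Suppose that the eigenvalues are $\lambda=(\kappa/2)^i$ and $1$, and write $g=(z_1,z_2)$ in the eigenbasis. The event $\lambda|z_1|\le|z_2|$ has probability $\frac2\pi\arctan(1/\lambda)\ge1/(2\lambda)$. On this event $\mu_1\in[\lambda/2,\lambda]$, so $\mu_1$ can be raised to $\kappa\lambda/2$. The probability of $n$ consecutive successes is at least

$$2^{-n}(\kappa/2)^{-n(n-1)/2}\ge\kappa^{-n^2/2}.\qquad\square$$
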